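# Which Strictly Monotone Norms Allow a Fair Division of Chances?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the division problem of chances, $n$ agents share $n$ objects, and each agent wants a lottery close to an ideal lottery. For the $\ell^1$ distance, strategy proofness, Pareto efficiency and envy freeness are known to be compatible. We determine all strictly monotone norms for which this remains true. For every $n\ge3$, a strategy proof and efficient mechanism that treats equals equally exists if and only if, on differences of lotteries, the norm is a weighted $\ell^1$ norm with equal weights except for at most one heavier object. For a heavier object we construct a new mechanism, which is also envy free and anonymous. The impossibility covers every $\ell^\rho$ distance with $1<\rho<\infty$, and it extends to the Kullback–Leibler, Hellinger and $\chi^2$ divergences. For strictly convex norms we also prove a result that assumes no fairness: near every bistochastic profile with positive entries, a strategy proof and efficient mechanism puts the whole loss on a single agent.

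**MSC2020 Subject Classification:** 91B32, 91B03, 91B68

**Keywords:** Fair Division, Ideal Lotteries, Strategy Proofness, Uniform Rule, Monotone Norms.

## 1 Introduction

Suppose that three nurses cover the day, evening and night shifts of a ward, day after day. Each has an ideal mix, say $(\text{day}:0.5,\ \text{evening}:0.3,\ \text{night}:0.2)$, and the three ideals do not fit together. The head nurse wants a procedure that is efficient, treats nurses with the same wishes equally well, and cannot be manipulated. Whether she can have one depends on how the nurses measure the gap between a rota and their ideal. If they add up the gaps on the three shifts, she can. If they count the gap on nights twice, she still can. If they count both evenings and nights twice, or use the Euclidean distance, she cannot.

The "division problem of chances" was introduced by Ramezanian, 2024 [14]. He showed that his URC mechanisms are strategy proof, efficient and envy free, in contrast with the impossibilities of ordinal random assignment (Bogomolnaia and Moulin, 2001 [4]). Kawase, Suksompong, Sumita, and Yokoi, 2026 [10] answered open questions of [14] and gave two further mechanisms with these properties, one based on water filling (WF) and one on a quadratic program (QP). These results concern the $\ell^1$ distance. Ramezanian names the $\ell^\rho$ distances as alternatives but does not study them. This leaves open whether the possibility comes from ideal lotteries as such or from the choice of distance.

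In "private good economies", the three requirements usually conflict (e.g., Hurwicz, 1972 [9], Serizawa, 2002 [15], Cho and Thomson, 2023 [6]). With several commodities and general single peaked preferences, strategy proofness and efficiency already force a dictatorship for two agents (Amorós, 2002 [1]). Known exceptions include the division of one commodity (Sprumont, 1991 [16]) and Leontief preferences (Li and Xue, 2013 [11]). These impossibilities do not cover our setting, where the shape of the indifference surfaces is fixed and only the peak is private. For a public good, fixed strictly convex norms were studied by Peters, van der Stel, and Storcken, 1993 [13].

Our "characterization" concerns the distance itself. A norm is strictly monotone if widening the gap on one object, with the other gaps fixed, makes the norm larger. We assume neither symmetry between objects nor smoothness. Theorem 4.5 says that, for $n\ge3$, a strictly monotone norm allows a strategy proof, efficient and fair mechanism exactly when its restriction to differences of lotteries is

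$$\|x\|=\alpha\sum_{a}|x_a|+\beta\,|x_o|\qquad\text{for some object } o,\ \alpha>0,\ \beta\ge0. \tag{1}$$

The answer is the same whether fairness means equal treatment, anonymity, envy freeness, or the guarantee of equal division. Thus, up to scale, $\ell^1$ is the only such norm that treats objects symmetrically. One object may count more than the others, by any factor, but one object may not count less.

The "proof" of necessity finds, for every extreme direction of the unit ball, an agent who must absorb every imbalance along that line. It uses option sets (Barberà and Peleg, 1990 [3]) and changes one report at a time, as in Ching, 1994 [5]. It assumes no continuity or non-bossiness. The new mechanism combines the uniform rule with a variant of the quadratic program of [10], and we adapt the multiplier analysis of that paper. Our strategy proofness argument is related to the one for moving phantoms (Freeman et al., 2021 [7]). The alternating sums of Section 5 come from the study of budget balance (Holmström, 1979 [8], Walker, 1980 [17]).

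Section 2 sets up the model, and Section 3 presents the mechanism. Section 4 proves the characterization and applies it to divergences and to the division of several commodities. Section 5 examines what happens when a property is dropped. Section 6 lists open questions, and Appendix 7 contains the longer proofs.

## 2 Model

Let $N=\{1,\dots,n\}$ be the set of agents and $A$ a set of $n\ge3$ objects. Let $\Delta$ be the set of lotteries over $A$, let $u$ be the uniform lottery, and let $H=\{x\in\mathbb R^A:\sum_a x_a=0\}$. We write $e_a$ for a unit vector, $x(S)=\sum_{a\in S}x_a$, and $t^+=\max(t,0)$.

A *profile* $c\in\Delta^n$ lists the agents' ideal lotteries. A *random matching* is a bistochastic matrix with rows $p_i\in\Delta$. A *mechanism* $\mu$ assigns a random matching to each profile. Agent $i$ wants to minimize his *loss* $\mathbf d(c_i,p_i)$. Unless we say otherwise, $\mathbf d(c_i,p_i)=\|c_i-p_i\|$ for a known norm common to all agents.

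### 2.1 Properties

The following are required at every profile $c$ and for all agents $i,j$.

- **Strategy Proofness:** $\mathbf d(c_i,\mu_i(c))\le \mathbf d(c_i,\mu_i(c_i',c_{-i}))$ for every $c_i'$.
- **Efficiency:** no random matching lowers some loss without raising another.
- **Equal Treatment:** if $c_i=c_j$, then $i$ and $j$ have the same loss.
- **Envy Freeness:** $\mathbf d(c_i,\mu_i(c))\le\mathbf d(c_i,\mu_j(c))$.
- **Anonymity:** permuting the reports permutes the losses.
- **Equal Division Bound:** $\mathbf d(c_i,\mu_i(c))\le\mathbf d(c_i,u)$.

Envy freeness and anonymity each imply equal treatment.

### 2.2 Strictly Monotone Norms

A norm on $\mathbb R^A$ is **strictly monotone** if $|x_a|\le|y_a|$ for all $a$ implies $\|x\|\le\|y\|$, with strict inequality when $|x_a|<|y_a|$ for some $a$. In particular, the norm depends only on the absolute values of the coordinates. Examples are the $\ell^\rho$ norms with positive weights and $1\le\rho<\infty$, and their sums with any monotone norm.

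We say that $y$ *conforms* to $x$ if each $y_a$ lies between $0$ and $x_a$. Here and below, "between" includes the endpoints.

**Lemma 2.1.** *Let the norm be strictly monotone. If $x=\sum_k x^k$ and $\|x\|=\sum_k\|x^k\|$, then every $x^k$ conforms to $x$.*

**Proof.** Put $y_a=\sum_k|x^k_a|$. Then $|x_a|\le y_a$ for all $a$, and $\|y\|\le\sum_k\|x^k\|=\|x\|$. Hence $|x_a|=y_a$ for all $a$. $\square$

## 3 Dividing Chances with One Heavier Object

For peaks $x\in[0,1]^n$, the uniform rule gives $UR_i(x)=\min(x_i,\lambda)$ if $\sum_jx_j\ge1$, and $UR_i(x)=\max(x_i,\lambda)$ otherwise. The number $\lambda$ makes the shares sum to one. We use three standard facts (Sprumont, 1991 [16], Barberà, Jackson, and Neme, 1997 [2]).

- (U1) If $\sum_jx_j\ge1$, nobody gets more than his peak. If $\sum_jx_j\le1$, nobody gets less.
- (U2) $UR_i(x)$ lies between $x_i$ and each of the numbers $UR_j(x)$, $1/n$ and $UR_i(x_i',x_{-i})$.
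- (U3) When one agent changes his report, all other shares move weakly in the same direction.

Fix an object $o$ and let $B=A\setminus\{o\}$. The mechanism $URQ^o$ has two phases.

- **Phase 1:** Divide $o$ by the uniform rule, whether it is in excess demand or in excess supply: $p_{io}=UR_i(c_{1o},\dots,c_{no})$.
- **Phase 2:** Among the random matchings with this column $o$, choose the one that maximizes
$$\sum_{i\in N}\sum_{a\in B}\Big(n\min(p_{ia},c_{ia})-\tfrac12p_{ia}^2\Big).$$

Phase 2 is feasible, for example with $p_{ia}=(1-p_{io})/(n-1)$. Its objective is strictly concave, so the outcome is unique. The mechanism does not depend on $\alpha$ or $\beta$.

**Example 3.1.** Let $A=\{a,b,o\}$, $c_1=c_2=(1,0,0)$ and $c_3=(0,1,0)$. Then $URQ^o$ gives
$$p_1=p_2=(\tfrac12,\tfrac16,\tfrac13),\qquad p_3=(0,\tfrac23,\tfrac13).$$
The demand for $b$ equals its supply, yet agent 3 does not receive all of it. So the outcome is not same-sided in the sense of [14].

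This feature can be unavoidable. Same-sided mechanisms, including URC, WF and QP, give $b$ to agent 3. One of the other two agents then receives at least half of $o$. Under (1) his loss is at least $\alpha+\beta/2$, so he envies agent 3 whenever $\beta>2\alpha$.

**Proposition 3.2.** *Suppose the norm has the form (1) on $H$ with $\beta>0$. Then $URQ^o$ is strategy proof, efficient, envy free and anonymous, and it meets the equal division bound.*

**Proof.** See Appendix 7.1. $\square$

## 4 Characterizing the Norms

We prove in four steps that no other strictly monotone norm works.

**Step 1.** We magnify the problem around $u$, which removes the nonnegativity constraints.

Let $V$ be a finite dimensional normed space and $k\ge2$. Consider a map $\varphi:V^k\to V^k$ with $\sum_i\varphi_i(x)=0$ for all $x$. Write $L_i(x)=\|x_i-\varphi_i(x)\|$, and call $z=\sum_ix_i$ the *imbalance*. We call $\varphi$ a **fair rule on $V$** if the following always hold.

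- (R1) $L_i(x)\le\|x_i-\varphi_i(x_i',x_{-i})\|$.
- (R2) $\sum_iL_i(x)=\|z\|$.
- (R3) If $x_i=x_j$, then $L_i(x)=L_j(x)$.

This step applies to losses more general than norms. A function $\mathbf d:\Delta\times\Delta\to[0,\infty]$ has *tangent norm* $\|\cdot\|$ if:

- $\mathbf d(c,c)=0$, and $\mathbf d(c,\cdot)$ is nondecreasing along segments that start at $c$;
- $\mathbf d(u+tx,u+ty)/t\to\|x-y\|$ as $t\downarrow0$, uniformly for $x,y$ in bounded subsets of $H$.

A norm is its own tangent norm.

**Lemma 4.1.** *Let $\mathbf d$ have tangent norm $\|\cdot\|$. Suppose some strategy proof and efficient mechanism satisfies equal treatment or the equal division bound. Then $(H,\|\cdot\|)$ has a fair rule.*

**Step 2.** We derive a geometric condition that every norm with a fair rule must meet.

**Lemma 4.2.** *Suppose $V$ has a fair rule, $\dim V\ge2$, and $v$ is an extreme point of its unit ball. Then there is a set $O\subseteq V$, $O\neq\{0\}$, such that*

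*(a) every $z\in V$ has a nearest point $q\in O$ with $\|z\|=\|q\|+\|z-q\|$;*

*(b) for every real $t$, the distance from $tv$ to $O$ is $|t|$.*

**Step 3.** For strictly monotone norms, this condition forces extreme points to have minimal support. For a subspace $V\subseteq\mathbb R^A$ and $S\subseteq A$, let $V_S$ be the set of vectors of $V$ that vanish outside $S$.

**Lemma 4.3.** *Let $\mathbb R^A$ carry a strictly monotone norm, and let the subspace $V$ have a fair rule. Then every $V_S$ has a fair rule. Moreover, if $v$ is an extreme point of the unit ball of $V$ and $S$ is its support, then $\dim V_S=1$.*

**Step 4.** On $H$, the norm is therefore a transport cost between objects. A second use of Lemma 4.2 shows that the costs form an ultrametric, and monotonicity then determines them.

**Lemma 4.4.** *If $H$, with a strictly monotone norm, has a fair rule, then the norm has the form (1) on $H$.*

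The four lemmas are proved in Appendix 7.2.

**Theorem 4.5.** *Let $n\ge3$ and let the norm be strictly monotone. The following are equivalent.*

1. *Some strategy proof and efficient mechanism satisfies equal treatment.*
2. *Some strategy proof and efficient mechanism meets the equal division bound.*
3. *Some strategy proof and efficient mechanism is envy free and anonymous and meets the equal division bound.*
4. *The norm has the form (1) on $H$.*

**Proof.** Statement 3 implies 1 and 2. Each of these implies 4, by Lemmas 4.1 and 4.4.

Assume 4. If $\beta>0$, Proposition 3.2 gives 3. If $\beta=0$, use WF, which is strategy proof, efficient and envy free for $\ell^1$ [10, Theorem 1], and anonymous by construction. Its first phase gives agent $i$ at least $\min(c_{ia},1/n)$ of each object $a$. Since $\|c_i-p\|_1=2-2\sum_a\min(c_{ia},p_a)$, it meets the equal division bound. $\square$

The proof of necessity uses only ideal lotteries in an arbitrarily small neighborhood of $u$.

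**Corollary 4.6.** *Let $n\ge3$. For each of the following losses, no strategy proof and efficient mechanism satisfies equal treatment or the equal division bound:*

- *an $\ell^\rho$ distance with $1<\rho<\infty$;*
- *a divergence $\sum_ac_{ia}f(p_{ia}/c_{ia})$, where $f$ is convex, $f(1)=0$, and $f''(1)$ exists and is positive.*

*The second class includes the Kullback–Leibler divergence in either order, the squared Hellinger distance, and the $\chi^2$ divergence.*

**Proof.** These $\ell^\rho$ norms are strictly convex, so they are not of the form (1). A divergence is convex in $p_i$ and vanishes at $c_i$. By Taylor expansion, its square root, which represents the same preferences, has tangent norm $\sqrt{nf''(1)/2}\,\|\cdot\|_2$. Apply Lemmas 4.1 and 4.4. $\square$

The method also settles the corresponding question for several commodities, where bundles need not sum to one (Amorós, 2002 [1], Morimoto, Serizawa, and Ching, 2013 [12]).

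**Corollary 4.7.** *Let at least two agents divide an endowment $\omega\in\mathbb R^m_{++}$. Each has a peak in $\prod_a[0,\omega_a]$ and measures his loss by a common strictly monotone norm. A strategy proof and efficient mechanism with equal treatment exists if and only if the norm is a weighted $\ell^1$ norm.*

**Proof.** The proof of Lemma 4.1 applies unchanged, with equal division in place of $u$ and $\mathbb R^m$ in place of $H$. By Lemma 4.3, the extreme points of the unit ball lie on the axes, so the norm is a weighted $\ell^1$ norm.

Conversely, apply the uniform rule to each commodity. This is strategy proof and treats equals equally by (U2), and it minimizes the total loss by (U1). $\square$

## 5 Logical Relationship between Properties

For every norm, any two of the three properties in statement 1 of Theorem 4.5 are compatible.

- Equal division is strategy proof and satisfies equal treatment.
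- Minimizing the sum of squared losses is efficient. It satisfies equal treatment, because averaging the lotteries of two equals with different losses would lower the sum.
- Minimizing $(\text{loss of }1,\dots,\text{loss of }n)$ lexicographically is strategy proof and efficient.

For strictly convex norms, the unfairness of the last mechanism cannot be avoided. Let $r_i=nu-\sum_{j\ne i}c_j$ be what remains for $i$ when all others receive their ideals. Let $\Omega$ be the set of profiles at which every $c_i$ and every $r_i$ has positive coordinates. This open set contains every bistochastic profile with positive entries.

**Theorem 5.1.** *Let $n\ge3$, and let the norm be strictly convex on $H$, monotone or not. If $\mu$ is strategy proof and efficient, then at every profile in $\Omega$ at least $n-1$ agents receive exactly their ideal lotteries.*

**Proof.** See Appendix 7.3. $\square$

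So under the Euclidean distance, for example, two agents can never share a small imbalance around such a profile.

## 6 Concluding Remarks and Further Works

Among strictly monotone norms, the compatibility of incentives, efficiency and fairness found in [14] holds for $\ell^1$, survives a larger weight on one object, and fails in every other case.

We have not classified the norms that are neither strictly monotone nor strictly convex. They include $\ell^\infty$, which equals $\frac12\ell^1$ on $H$ when $n=3$ but is not covered when $n\ge4$, and general transport distances between objects. Lemma 4.2 holds for all norms and is a first test for them. It also remains open to describe all mechanisms that satisfy statement 3 of Theorem 4.5.

## References

[1] P. Amorós (2002). Single-peaked preferences with several commodities. *Social Choice and Welfare* 19, 57–67.

[2] S. Barberà, M. O. Jackson, and A. Neme (1997). Strategy-proof allotment rules. *Games and Economic Behavior* 18, 1–21.

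[3] S. Barberà and B. Peleg (1990). Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare* 7, 31–38.

[4] A. Bogomolnaia and H. Moulin (2001). A new solution to the random assignment problem. *Journal of Economic Theory* 100, 295–328.

[5] S. Ching (1994). An alternative characterization of the uniform rule. *Social Choice and Welfare* 11, 131–136.

[6] W. J. Cho and W. Thomson (2023). Strategy-proofness in private good economies with linear preferences: an impossibility result. *Games and Economic Behavior* 142, 1012–1017.

[7] R. Freeman, D. M. Pennock, D. Peters, and J. Wortman Vaughan (2021). Truthful aggregation of budget proposals. *Journal of Economic Theory* 193, 105234.

[8] B. Holmström (1979). Groves' scheme on restricted domains. *Econometrica* 47, 1137–1144.

[9] L. Hurwicz (1972). On informationally decentralized systems. In *Decision and Organization*, North-Holland, 297–336.

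[10] Y. Kawase, W. Suksompong, H. Sumita, and Y. Yokoi (2026). Fractional assignment with $\ell_1$ preferences. arXiv:2609.18299.

[11] J. Li and J. Xue (2013). Egalitarian division under Leontief preferences. *Economic Theory* 54, 597–622.

[12] S. Morimoto, S. Serizawa, and S. Ching (2013). A characterization of the uniform rule with several commodities and agents. *Social Choice and Welfare* 40, 871–911.

[13] H. Peters, H. van der Stel, and T. Storcken (1993). Generalized median solutions, strategy-proofness and strictly convex norms. *Zeitschrift für Operations Research* 38, 19–53.

[14] R. Ramezanian (2024). The division problem of chances. arXiv:2404.16836.

[15] S. Serizawa (2002). Inefficiency of strategy-proof rules for pure exchange economies. *Journal of Economic Theory* 106, 219–241.

[16] Y. Sprumont (1991). The division problem with single-peaked preferences: a characterization of the uniform allocation rule. *Econometrica* 59, 509–519.

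[17] M. Walker (1980). On the nonexistence of a dominant strategy mechanism for making optimal public decisions. *Econometrica* 48, 1521–1540.

## 7 Appendix

### 7.1 Proofs for Section 3

**Proof of Proposition 3.2.** Both phases are symmetric in the agents and have unique outcomes, so the mechanism is anonymous.

Phase 2 maximizes a finite concave function under linear constraints. So there are multipliers $s_i$ for the rows and $\pi_a$ for the columns with the following property. For $a\in B$ and $t_{ia}=s_i-\pi_a$, the entry $p_{ia}$ maximizes $n\min(p,c_{ia})-\frac12p^2+t_{ia}p$ over $p\ge0$. That is,

$$p_{ia}=\operatorname{median}\{t_{ia}^+,\ c_{ia},\ (t_{ia}+n)^+\}.\tag{2}$$

This expression is nondecreasing in $t_{ia}$, and it lies in $[t_{ia}^+,(t_{ia}+n)^+]$ whatever the report. If $i$ has a *surplus* in $a$, meaning $p_{ia}>c_{ia}$, then $p_{ia}=t_{ia}>0$. If he has a *deficit*, meaning $p_{ia}<c_{ia}$, then $p_{ia}=(t_{ia}+n)^+$.

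*A common reduction.* Fix $i$. Let $q$ be another agent's lottery, the lottery $u$, or the lottery that $i$ obtains by a misreport. We show that $i$ does not prefer $q$ to $p_i$. Put
$$\gamma_a=\min(c_{ia},q_a)-\min(c_{ia},p_{ia}).$$
Then $\|c_i-q\|_1-\|c_i-p_i\|_1=-2\sum_{a\in A}\gamma_a$.

By (U2), $p_{io}$ lies between $c_{io}$ and $q_o$. Hence $|c_{io}-q_o|\ge|c_{io}-p_{io}|$ and $\gamma_o=-(p_{io}-q_o)^+$. So it suffices to prove

$$\sum_{a\in B}\gamma_a\le(p_{io}-q_o)^+.\tag{3}$$

Note that $\sum_{a\in B}(q_a-p_{ia})=p_{io}-q_o$. From the definition of $\gamma_a$:

- (G1) $\gamma_a\le0$, unless $i$ has a deficit in $a$ and $q_a>p_{ia}$.
- (G2) $\gamma_a\le q_a-p_{ia}$, unless $i$ has a surplus in $a$ and $q_a<p_{ia}$.

Suppose $q_a$ is given by (2) with any report and with $t'$ in place of $t_{ia}$. Then these two statements yield

$$t'\le t_{ia}\ \Rightarrow\ \gamma_a\le0,\qquad\qquad t'\ge t_{ia}\ \Rightarrow\ \gamma_a\le q_a-p_{ia}.\tag{4}$$

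*Envy freeness.* Let $q=p_j$. If $s_j\le s_i$, the first case of (4) holds for all $a\in B$. Otherwise the second case does. Either way (3) follows.

*Strategy proofness.* Use primes for the outcome and multipliers after the misreport, so that $q=p_i'$. Let
$$T=\{a\in B:\pi_a'-\pi_a<s_i'-s_i\}.$$
By (4) and the column constraints,
$$\sum_{a\in B}\gamma_a\le\sum_{a\in T}(p_{ia}'-p_{ia})=\sum_{j\ne i}\sum_{a\in T}(p_{ja}-p_{ja}').$$

Fix $j\ne i$, whose report is unchanged. If $s_j'-s_j\ge s_i'-s_i$, then $p_{ja}'\ge p_{ja}$ on $T$, so the inner sum is at most $0$. Otherwise $p_{ja}'\le p_{ja}$ on $B\setminus T$, so the inner sum is at most $\sum_{a\in B}(p_{ja}-p'_{ja})=p_{jo}'-p_{jo}$. The total is therefore at most $\sum_{j\ne i}(p_{jo}'-p_{jo})^+$. By (U3), this equals $(p_{io}-p_{io}')^+$.

*Equal division bound.* Let $q=u$. Suppose $i$ has a deficit in $a\in B$ and a surplus in $b\in B$. As in [10, Lemma 2], we claim that $p_{ia}\ge p_{ib}$.

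Otherwise $t_{ia}+n\le p_{ia}<p_{ib}=t_{ib}$, and so $t_{ja}+n<t_{jb}$ for every $j$. Then $p_{ja}\le p_{jb}$ for every $j$, strictly for $j=i$. This is impossible, since both columns sum to one.

Consequently, either $p_{ia}\ge1/n$ at all deficits in $B$, or $p_{ib}\le1/n$ at all surpluses in $B$. Now (G1) or (G2), respectively, gives (3).

*Efficiency.* Shift all multipliers by one constant so that $\min_{a\in B}\pi_a=0$. Since $t_{ia}\le p_{ia}\le1$, every $s_i$ is at most $1$. So a surplus in $a\in B$ requires $\pi_a<1$.

At most $n-2$ of the $\pi_a$ are positive. Hence for some $k\in\{1,\dots,n-1\}$, no $\pi_a$ lies in $[k,k+1)$. Split $B$ into
$$B^-=\{a:\pi_a<k\},\qquad B^+=\{a:\pi_a\ge k+1\}.$$
Nobody has a surplus in $B^+$.

Let $J$ be the set of agents with a deficit somewhere in $B^-$. If $j\in J$ has a deficit in $a\in B^-$, then $s_j-\pi_a+n\le p_{ja}<1$, so $s_j+n<k+1\le n$. By (2), agent $j$ receives nothing from $B^+$. Since $s_j<0$, he has no surplus in $B$, and so he has a surplus in $o$.

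Suppose first that $\sum_ic_{io}\ge1$. By (U1), $J$ is empty, and in each column the numbers $c_{ia}-p_{ia}$ have a common weak sign. The total loss then equals $\|\sum_ic_i-nu\|$, which is a lower bound for every random matching. So the outcome is efficient.

Suppose now that $\sum_ic_{io}<1$, so that $p_{io}\ge c_{io}$ for all $i$. For any lottery $q$, put $\kappa(q)=\beta q_o-2\alpha q(B^+)$.

For $i\notin J$ and $x=c_i-q$,
$$\|x\|\ge\alpha x(B^+)-\alpha x(B^-)-(\alpha+\beta)x_o=2\alpha x(B^+)-\beta x_o,$$
with equality at $q=p_i$. Hence
$$\|c_i-q\|-\|c_i-p_i\|\ge\kappa(q)-\kappa(p_i).$$

For $j\in J$ and $x=c_j-q$,
$$\|x\|\ge\alpha x(B)-(\alpha+\beta)x_o=-(2\alpha+\beta)x_o,$$
with equality at $q=p_j$. Put $\theta=\beta/(2\alpha+\beta)>0$. Since $p_j(B^+)=0$,
$$\theta\big(\|c_j-q\|-\|c_j-p_j\|\big)\ge\beta(q_o-p_{jo})\ge\kappa(q)-\kappa(p_j).$$

The sum of $\kappa$ over the rows is the same for all random matchings. So the outcome minimizes the sum of losses with weight $\theta$ on $J$ and weight $1$ elsewhere. All weights are positive, so it is efficient. $\square$

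### 7.2 Proofs for Section 4

**Proof of Lemma 4.1.** Let $\mu$ be the mechanism. For $x\in H^n$ and small $t>0$, define $\varphi^t(x)$ by
$$\mu_i(u+tx_1,\dots,u+tx_n)=u+t\varphi_i^t(x).$$

For small $t$ it is feasible to give $u+t(x_i-z)$ to agent $i$ and to give all others their ideals. By efficiency, the loss of $i$ is at most $t(\|z\|+o(1))$. Losses are monotone along segments, so $\|\varphi_i^t(x)-x_i\|\le\|z\|+1$ for small $t$.

Fix a free ultrafilter on $\{1,\frac12,\frac13,\dots\}$, and let $\varphi(x)$ be the limit of $\varphi^t(x)$ along it. Then $\sum_i\varphi_i=0$, and strategy proofness gives (R1).

The triangle inequality gives $\Lambda:=\sum_iL_i(x)\ge\|z\|$. Suppose $\Lambda>\|z\|$, and give each $i$ the lottery $u+t(x_i-L_i(x)z/\Lambda)$. This is feasible for small $t$. Agents with $L_i(x)=0$ receive their ideals. All others strictly prefer it to their lottery under $\mu$, for a set of $t$ in the ultrafilter. This contradicts efficiency, so (R2) holds.

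Equal treatment passes to the limit and gives (R3). If instead $\mu$ meets the equal division bound, then $L_i(x)\le\|x_i\|$. Fix $x_3=\dots=x_n=0$. These agents receive $0$, which leaves a two-agent rule satisfying (R1) and (R2). When $x_1=x_2$, the two losses sum to $2\|x_1\|$ and each is at most $\|x_1\|$. So (R3) holds. $\square$

**Proof of Lemma 4.2.** Let $\varphi$ be a fair rule with $k$ agents.

*Option sets.* Fix $i$ and $x_{-i}$, and put $r=-\sum_{j\ne i}x_j$. Define
$$O=\{\varphi_i(x_i,x_{-i})-r:x_i\in V\},\qquad F(z)=L_i(r+z,x_{-i}).$$
When $i$ reports $r+z$, the imbalance is $z$. By (R1), $F(z)$ is the distance from $z$ to $O$. In particular, each agent's loss is 1-Lipschitz in his own report.

The distance is attained at $q=\varphi_i-r=\sum_{j\ne i}(x_j-\varphi_j)$. By (R2), $\|q\|\le\|z\|-\|z-q\|$. So every option set satisfies (a).

If $i$ copies the report of another agent $j$, then (R2) and (R3) give

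$$F(x_j-r)\le\tfrac12\|x_j-r\|.\tag{5}$$

Thus $O\ne\{0\}$ whenever some $x_j$ differs from $r$.

*Reach.* Because $v$ is extreme, vectors that sum to $tv$, with $t\ge0$, and whose norms sum to $t$ are nonnegative multiples of $v$. So $F(tv)$ is the distance from $t$ to $\Sigma=\{s\ge0:sv\in O\}$, and it is attained at a point not exceeding $t$. The closure of $\Sigma$ has no gap, since a point near the right end of a gap would violate this. Therefore
$$F(tv)=(t-R)^+\qquad(t\ge0),$$
where $R=\sup\Sigma\in[0,\infty]$. We call $R$ the *reach* in direction $v$, and define the reach in direction $-v$ in the same way. It suffices to find an option set other than $\{0\}$ whose two reaches are zero.

*A line of profiles.* Let $m=k-1$. Choose $y\notin\mathbb Rv$, and put
$$y_s=y+sv,\qquad x(s)=(-my_s,\,y_s,\dots,y_s).$$
These profiles have imbalance zero. Since $y_s\ne0$, the option sets of agents 1 and 2 at $x(s)$ differ from $\{0\}$. Let $U^+$ and $U^-$ be the sets of $s$ at which agent 1 has positive reach in direction $v$ and $-v$, respectively.

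*Claim.* The set $U^+$ is open. If $s\in U^+$, then agent 2 has reach zero in direction $v$ at $x(s)$. By symmetry, the same holds for $U^-$ and $-v$.

To prove the claim, fix $s\in U^+$. For real $\varepsilon$ and $0\le\nu\le m$, let $G_\nu$ be the reports of agents $2,\dots,k$ in which the first $\nu$ of them report $y_{s+\varepsilon}$ and the rest report $y_s$. If agent 1 reports $-my_s+tv$, the imbalance is $(t+\nu\varepsilon)v$.

Choose a finite $\tau_0>0$ not exceeding the reach of agent 1 in direction $v$ at $x(s)$, and put $\tau_\nu=\tau_0/(2m)^\nu$. We prove by induction on $\nu$ that, as $\varepsilon\to0$:

- the reach of agent 1 in direction $v$ at $G_\nu$ is eventually at least $\tau_\nu$;
- for each fixed $t\in(0,\tau_\nu]$, the loss of every other agent at $(-my_s+tv,G_\nu)$ tends to $t/m$.

For $\nu=0$ this follows from (R2) and (R3).

Assume it for $\nu<m$, and let $j$ be the agent whose report differs between $G_\nu$ and $G_{\nu+1}$. His loss changes by at most $|\varepsilon|$. So at $G_{\nu+1}$ it still tends to $t/m$, for each $t\in(0,\tau_\nu]$.

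Take $t=\tau_\nu$. The reach of agent 1 at $G_{\nu+1}$ is at least $\|z\|-L_1\ge L_j$, and $L_j$ tends to $2\tau_{\nu+1}$. This proves the first statement. It also shows that $L_1=0$ eventually, for each $t\in(0,\tau_{\nu+1}]$. By (R3), all agents who report $y_{s+\varepsilon}$ have the same loss as $j$. Any remaining agents share the rest of the total loss equally, so their losses also tend to $t/m$. The induction is complete, and the case $\nu=m$ shows that $U^+$ is open.

Now take $\varepsilon>0$ so small that $m\varepsilon\le\tau_m$ and the reach of agent 1 is at least $\tau_m$ at every $G_\nu$. Let agent 1 report $-my_s$. Then $L_1=0$ at every $G_\nu$.

We show, downward from $\nu=m$, that each agent who reports $y_{s+\varepsilon}$ at $G_\nu$ has loss $\varepsilon$. At $G_m$ this follows from (R2) and (R3). Suppose it holds at $G_\nu$ with $\nu\ge2$. Since $v$ is extreme, each of these agents receives $y_s$. When the last of them switches his report to $y_s$, his loss is zero by (R1). By (R3), so is the loss of everyone who reports $y_s$. The other $\nu-1$ agents therefore share the total $(\nu-1)\varepsilon$ equally.

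At $G_1$, agent 2 thus bears the whole imbalance $\varepsilon v$. His reach in direction $v$ is zero, which proves the claim.

*Conclusion.* For agent 1 at $x(s)$, inequality (5) reads $F(ky_s)\le\frac k2\|y_s\|$. By the Lipschitz property,
$$F(ksv)\le\tfrac k2|s|+\tfrac{3k}2\|y\|<k|s|\qquad\text{when }|s|>3\|y\|.$$
So $U^+$ and $U^-$ are nonempty open sets, and they cannot partition the real line. If some $s$ lies in neither, take the option set of agent 1 at $x(s)$. If some $s$ lies in both, take that of agent 2. $\square$

**Proof of Lemma 4.3.** If all reports lie in $V_S$, so does the imbalance. By (R2) and Lemma 2.1, so do all $x_i-\varphi_i(x)$. Hence the rule restricts to a fair rule on $V_S$.

Let $v$ be extreme with support $S$, and suppose $\dim V_S\ge2$. Apply Lemma 4.2 in $V_S$ to obtain $O$. Let
$$C=\{z\in V_S:z_av_a\ge0\text{ for all }a\}.$$

If $q\in C$ is nonzero, strict monotonicity gives $\|tv-q\|<t$ for large $t$. By (b), $q\notin O$. The same holds for $-C$.

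For $z\in C\cup(-C)$, the nearest point in (a) conforms to $z$, so it is $0$. The distance from such a $z$ to $O$ is therefore $\|z\|$.

Now take a nonzero $q\in O$. For large $t$ we have $tv+q\in C$ and $-tv+q\in-C$, because $v$ vanishes nowhere on $S$. Both points are at distance $t$ from $q$. Hence $\|tv+q\|\le t$ and $\|tv-q\|\le t$. This contradicts the extremality of $v$. $\square$

**Proof of Lemma 4.4.** Put $\delta_{ab}=\|e_a-e_b\|$. Since $\dim H_S=|S|-1$ for nonempty $S$, Lemma 4.3 shows that every extreme point of the unit ball of $H$ has the form $(e_a-e_b)/\delta_{ab}$. Conversely, each such vector is extreme by Lemma 2.1. Hence every $x\in H$ can be written as

$$x=\sum_{a\ne b}y_{ab}(e_a-e_b),\qquad y_{ab}\ge0,\qquad\|x\|=\sum_{a\ne b}y_{ab}\delta_{ab}.\tag{6}$$

By Lemma 2.1, $y_{ab}>0$ only if $x_a>0>x_b$. It follows that if $\delta_{ab}=w_a+w_b$ for all distinct $a,b$ in a set $S$, then $\|x\|=\sum_{a\in S}w_a|x_a|$ on $H_S$.

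*Three objects.* We show that $\delta_{bg}\le\max(\delta_{ab},\delta_{ag})$ for distinct $a,b,g$.

On $S=\{a,b,g\}$, the three distances are the pairwise sums of unique numbers $w_a,w_b,w_g$. These numbers are positive, since Lemma 2.1 makes the triangle inequalities strict. If the assertion fails, then $w_a<\min(w_b,w_g)$.

Apply Lemma 4.2 in $H_S$ with $v=(e_b-e_g)/\delta_{bg}$, and let $q\in O$ be nonzero. For large $t$, property (b) gives
$$0\le\|\pm tv-q\|-t=w_a|q_a|\mp(w_bq_b-w_gq_g).$$
Thus $|w_bq_b-w_gq_g|\le w_a|q_b+q_g|$. If $q_bq_g\le0$, the left side equals $w_b|q_b|+w_g|q_g|$, which exceeds the right side. So every nonzero $q\in O$ has $q_bq_g>0$.

By (a) and Lemma 2.1, a point $z\in H_S$ with $z_b=0$ or $z_g=0$ is therefore at distance $\|z\|$ from $O$. Fix a nonzero $q\in O$. Its coordinate $q_a$ has the sign opposite to that of $q_b$ and $q_g$. Taking $z=tq_b(e_b-e_a)$ with $t$ large gives
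$$0\le\|z-q\|-\|z\|=-w_a|q_a|-w_b|q_b|+w_g|q_g|.$$
Exchanging $b$ and $g$ and adding the two inequalities gives $0\le-2w_a|q_a|$, a contradiction.

*All objects.* Let the pair $\{a,b\}$ minimize $\delta$, and put $d=\delta_{ab}$. For $g\notin\{a,b\}$, the inequality just proved gives $\delta_{ag}=\delta_{bg}$. Call this number $D_g$, so that $D_g\ge d$.

For distinct $g,h\notin\{a,b\}$, we use (6), then invariance of the norm under sign changes, and then the triangle inequality:
$$D_g+D_h=\|e_a+e_b-e_g-e_h\|=\|e_a-e_b+e_g-e_h\|\le d+\delta_{gh}\le d+\max(D_g,D_h).$$
Hence $\min(D_g,D_h)=d$ and $\delta_{gh}=\max(D_g,D_h)$.

Let $o$ maximize $D_g$. Then $\delta$ equals $D_o$ on pairs that contain $o$, and it equals $d$ on all other pairs. Put $\alpha=d/2$ and $\beta=D_o-d$. The distances are the pairwise sums of the weight $\alpha+\beta$ on $o$ and the weight $\alpha$ on every other object. This gives (1). $\square$

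### 7.3 Proofs for Section 5

**Proof of Theorem 5.1.** Write $L_i$ for the loss of $i$, and $z=\sum_jc_j-nu=c_i-r_i$.

On $\Omega$, every point $c_i-\lambda z$ with $0\le\lambda\le1$ is a lottery. As in Lemma 4.1, efficiency gives $\sum_iL_i=\|z\|$. By strict convexity, each $c_i-\mu_i(c)$ is a nonnegative multiple of $z$.

Call an agent *active* if his loss is positive. Suppose that two agents are active at $c^0\in\Omega$. Its imbalance $z^0$ is nonzero.

*Form of the losses.* Choose a small neighborhood $Z$ of $z^0$ of the form $\{tw:t\in I,\ w\in W\}$. Here $I$ is an open interval of positive numbers, and $W$ is a connected open subset of the unit sphere of $H$. Then choose small open neighborhoods $U_i$ of the $c_i^0$. We can arrange that every $c\in\prod_iU_i$ has its imbalance in $Z$ and satisfies $(r_i+z',c_{-i})\in\Omega$ for all $i$ and all $z'\in Z$.

Fix such a $c_{-i}$, and put $F(z)=L_i(r_i+z,c_{-i})$ for $z\in Z$. By strategy proofness, $F$ is Lipschitz. If $F(z)>0$, then for some $\lambda>0$ we have $F(z+h)\le\|\lambda z+h\|$ for all small $h$, with equality at $h=0$. So $F$ and the norm have the same gradient at every such $z$ where both are differentiable. By Rademacher's theorem, $\|z\|-F(z)$ is locally constant on $\{F>0\}$.

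Suppose it takes the value $R$ at a point of $\{F>0\}$. Its level set at $R$ is nonempty, open and closed in the connected set $\{z\in Z:\|z\|>R\}$, so it fills that set. No larger value $R'$ can then occur on $\{F>0\}$, because it would occur at a point of norm greater than $R'$. Hence there are numbers $R_i(c_{-i})$ such that, on $\prod_jU_j$,

$$L_i=\|z\|-R_i(c_{-i})\qquad\text{whenever }i\text{ is active}.\tag{7}$$

*Many profiles with the same active agents.* By Baire's theorem, there is an ultrafilter $\mathcal U_i$ on $U_i$ that contains all comeager sets and all neighborhoods of $c_i^0$.

Let $J=(j_1,\dots,j_l)$ be a sequence of distinct agents, and keep all other agents at $c^0$. Say that a property holds *for most profiles on $J$* if it holds for $\mathcal U_{j_1}$-almost all $c_{j_1}$, for $\mathcal U_{j_2}$-almost all $c_{j_2}$, and so on, with the quantifiers in this order. Such sets of profiles again form an ultrafilter.

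Take a longest $J$ such that at least two agents are active for most profiles on $J$. The empty sequence has this property, so $J$ exists. There is a set $K$, with $|K|\ge2$, that is exactly the set of active agents for most profiles on $J$.

Every member of $K$ occurs in $J$. Indeed, suppose $i\in K$ does not. At these profiles $0<L_i<\|z\|$, and the inequalities persist when $c_i$ moves slightly away from $c_i^0$. They imply that two agents are active. So $i$ could be appended to $J$, a contradiction.

*An alternating sum.* Given $c_j',c_j''\in U_j$ for $j\in J$ and a set $S\subseteq K$, define the profile $c^S$ as follows. It has $c_j''$ for $j\in S$, it has $c_j'$ for the other members of $J$, and it has $c_j^0$ for the remaining agents. Put
$$\Gamma=\sum_{S\subseteq K}(-1)^{|S|}\,\|z(c^S)\|.$$

The set where $\Gamma\ne0$ is open. To see that it is dense, suppose $\Gamma$ vanishes on an open set. Differentiate once in each $c_j'$ with $j\in K$, in the sense of distributions. Only the term $S=\emptyset$ survives, so all derivatives of the norm of order $|K|$ vanish on an open ball. The norm is a polynomial there, and hence linear by homogeneity. This contradicts strict convexity, as $\dim H\ge2$.

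Now choose $c_{j_1}',c_{j_1}'',c_{j_2}',c_{j_2}'',\dots$ one at a time, maintaining two conditions.

1. For every selection of one chosen report per agent so far, most continuations have active set $K$.
2. The section of $\{\Gamma\ne0\}$ over the choices made so far is comeager.

At each step, the choices that preserve condition 1 form a finite intersection of sets of the relevant ultrafilter. The choices that preserve condition 2 form a comeager set, by the Kuratowski–Ulam theorem. So the process can be completed. At its end $\Gamma\ne0$, and every $c^S$ has active set $K$.

Summing (7) over $K$ gives
$$(|K|-1)\,\|z(c^S)\|=\sum_{i\in K}R_i(c^S_{-i}).$$
The $i$-th term does not depend on whether $i\in S$, so its alternating sum vanishes. Therefore $\Gamma=0$, a contradiction. $\square$
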